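\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage[varg]{txfonts}
\usepackage{latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\osc}{osc}
\newcommand{\RR}{{\rm {\bf R}}}

\title{\LARGE \bf
Exact Subsidy Thresholds for the Anonymous Control of Heterogeneous Replicator Dynamics
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A government subsidizes a multiagent system whose populations follow replicator dynamics with different payoffs. It sees only the total share of each of the $n$ actions, and it pays the same amount to all agents who take the same action. We determine how large these payments must be, in the worst case over games in which the payoffs of two actions differ by at most $R$. Suppose that the payoffs are Lipschitz functions of the total shares. Then, for every cap $d>R$ on the payments, an explicit policy with memory makes the total shares converge to any given target from every interior initial state. The policy uses no information about the populations other than $R$. No cap $d\le R$ suffices, even for a government that knows the game and identifies every agent. Anonymity does cost time: in some nonlinear games with $R=1$, every anonymous policy needs a time exponential in $n/d$ to settle within $1/(16n^2)$ of the target. Finally, if payoffs may depend on the state of each population separately, the threshold for interior targets rises from $R$ to $(n-1)R$.
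\end{abstract}

\section{Introduction}
Road networks, power grids, and communication systems are shared by many selfish agents who value the same actions differently. The operator of such a system can usually count how many agents take each action. It can seldom tell which agent has which preferences. When the agents settle on a poor outcome, or fail to settle, the operator must therefore rely on anonymous incentives, which depend on an agent's action and not on his type.

Morimoto, Kanazawa, and Ushio formulate this problem with multipopulation replicator dynamics \cite{mku13}; see also \cite{mku16}. A controller, the ``government'', observes the total shares of the actions, called the output, and divides a fixed budget among the actions. In \cite{mku13}, a target output is shown to be globally stabilized if it corresponds to exactly one equilibrium point, a sign condition holds, and the budget exceeds a supremum computed from the payoff matrices and the population shares. Targets with several or no equilibrium points, and unknown payoffs or shares, are left as open problems.

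Other results need a common payoff structure, knowledge of the game, or individual payments. Sandholm's prices lead agents to an efficient state when all of them suffer the same known externality \cite{sandholm}. Fujishima designs tolls from aggregate observations for known heterogeneous preferences, and proves global stability for two populations and two routes \cite{fujishima}. Zino et al.\ use adaptive gains for a single population with two actions \cite{zino}. Zhang et al.\ steer no-regret learners with bounded payments addressed to individual players \cite{zhang}. Widmer et al.\ obtain time-averaged guarantees in unknown mean-field games with a common reward function \cite{widmer}.

In this paper, we ask for the smallest budget over all anonymous policies. Let $R$ bound the payoff difference between any two of the $n$ actions. A subsidy larger than $R$ makes any one action dominant, but a mixed target is harder to hold. Suppose that population $k$ currently uses only actions $k$ and $k+1$, and prefers the latter by $R$. To keep the output still, the government must then pay $(n-1)R$ more for action $1$ than for action $n$. It cannot see such a chain in the output, and the agents need an unknown time to rediscover actions that they have almost abandoned.

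We show that, nevertheless, every cap $d>R$ suffices when the payoffs are Lipschitz functions of the output, and that no smaller cap does (Theorem~1). This class contains all games of \cite{mku13}. The threshold does not depend on the number of actions, the populations, the Lipschitz constant, or the target. It equals the threshold of a fully informed government that pays each population separately. Our guarantee is convergence from every interior state; we do not claim Lyapunov stability. Two further results mark the limits of this conclusion. First, in some nonlinear games with $R=1$, all anonymous policies need a time exponential in $n/d$ (Theorem~2). Second, if payoffs may depend on the hidden population states, the threshold for interior targets is exactly $(n-1)R$ (Theorem~3). Thus, anonymity costs no extra subsidy in the model of \cite{mku13} because the agents are also anonymous to each other.

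Our policy pays the running average of its past subsidies plus a small correction, and moves a reference output slowly from a vertex to the target. Several ingredients have precedents. Slow motion along a curve of equilibria is used by Coron and Tr\'elat for heat equations \cite{coron}, and by Wolpert et al.\ for individually taxed players \cite{wolpert}. Restarting after a failed test is standard in switching adaptive control \cite{fu}, and shrinking error bounds appear in funnel control \cite{funnel}. The polyhedral norm that we use plays a role similar to that of the convex set of Dupuis and Ishii for the Skorokhod problem \cite{dupuis}.

Section 2 describes the model and gives the elementary lower bound. Section 3 constructs the policy. Section 4 proves the three theorems and gives an example.

\section{Multipopulation replicator dynamics}
We use the model of \cite{mku13}, allowing in addition nonlinear payoffs and different speeds of adaptation. The notation is listed below.
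\begin{itemize}
\item $P=\{1,\ldots,m\}$, $S=\{1,\ldots,n\}$: the populations and the actions, where $m\ge1$ and $n\ge2$;
\item $\Delta\subset\RR^n$: the probability simplex, with vertices $e_i$;
\item $x^k\in\Delta$: the state of population $k$, and $x=(x^k)_{k\in P}$;
\item $v^k>0$, $\alpha^k>0$: the share and the speed of population $k$, where $\sum_kv^k=1$;
\item $y=\sum_kv^kx^k$: the output, and $y^*\in\Delta$: its target;
\item $u^k:\Delta\to\RR^n$: the payoff vector of population $k$, a Lipschitz function of $y$;
\item $\osc w=\max_iw_i-\min_iw_i$, $\|w\|=\frac12\sum_i|w_i|$, and $w(I)=\sum_{i\in I}w_i$, for $w\in\RR^n$ and $I\subset S$;
\item $[c]_+=\max\{c,0\}$; and
\item $\bar w(t)=\frac1t\int_0^tw(\tau)\,d\tau$: the running average of a signal $w$.
\end{itemize}
Let $R>0$. We call a game \emph{$R$-bounded} if $\osc u^k\le R$ everywhere, for all $k$. The games of \cite{mku13} have $\alpha^k=1$ and $u^k(y)=A^ky$. They are $R$-bounded if any two entries in the same column of any $A^k$ differ by at most $R$.

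A \emph{subsidy with cap $d$} is a measurable function $s:[0,\infty)\to[0,d]^n$. Every agent who takes action $i$ receives $s_i$. In particular, the average payment per agent $y^Ts$, which is the budget in \cite{mku13}, never exceeds $d$. The controlled dynamics is
\begin{equation}\label{rep}
\dot x^k_i=\alpha^kx^k_i\left\{\pi^k_i-(x^k)^T\pi^k\right\},\quad \pi^k=u^k(y)+s.
\end{equation}
We always take $x(0)\in{\rm int}(\Delta^m)$, so that the solution stays in the interior. A \emph{policy} determines $s(t)$ from the output up to time $t$. Our lower bounds concern all functions $s$, so they hold whatever the government knows.

A nonempty proper subset $I$ of $S$ is called a \emph{cut}. Summing Eq.\ (\ref{rep}) over a cut gives
\begin{equation}\label{flux}
\dot y(I)=\sum_{k\in P}\alpha^kv^k\sum_{i\in I,\,j\notin I}x^k_ix^k_j\left(\pi^k_i-\pi^k_j\right).
\end{equation}
Integrating Eq.\ (\ref{rep}) gives the well-known relation between the state and the averaged payoffs \cite{hsv}:
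\begin{equation}\label{memory}
\frac{x^k_i(t)}{x^k_j(t)}=\frac{x^k_i(0)}{x^k_j(0)}\exp\left\{\alpha^kt\left(\bar\pi^k_i(t)-\bar\pi^k_j(t)\right)\right\}.
\end{equation}

Let $\bar X$ be the set of states with output $y^*$. Let $X_{\rm opt}$ be the set of maximizers of the total payoff $\sum_kv^k(x^k)^Tu^k(y^*)$ over $\bar X$. The sign condition in \cite{mku13} says that the target equilibrium point belongs to $X_{\rm opt}$. The next proposition shows that control of the output also controls the hidden state.

\begin{proposition}
Suppose that $y(t)\to y^*$ under a subsidy with some cap. At every limit point $(\hat x,\hat s)$ of $(x(t),\bar s(t))$, each $\hat x^k$ uses only actions that maximize $u^k_i(y^*)+\hat s_i$. Moreover, the distance from $x(t)$ to $X_{\rm opt}$ tends to zero. If $\bar X$ contains Nash equilibria of the unsubsidized game, then $X_{\rm opt}$ is the set of these equilibria.
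\end{proposition}

The proof is given in Appendix A-1. A game with a dominant action yields the following lower bounds.

\begin{proposition}
Let $j$ minimize $y^*_j$, and let $u^k\equiv Re_j$ for all $k$.

(a) If $d\le R$ and $y_j(0)>y^*_j$, then no subsidy with cap $d$ achieves $y(t)\to y^*$, even if each population may be given a different one.

(b) Whatever the cap, a subsidy that achieves $y(t)\to y^*$ satisfies $\liminf_{t\to\infty}\frac1t\int_0^ty^Ts\,d\tau\ge(1-1/n)R$.
\end{proposition}

The proof is given in Appendix A-2.

\section{The introduction of subsidy with memory}
We first choose a way to measure the output error. For $I\subset S$, put $b_I=|I|(n-|I|)/2$. On the space $H=\{z\in\RR^n\mid z(S)=0\}$, define
\[
N_I(z)=\frac{z(I)}{b_I},\qquad N(z)=\max_{I:\ {\rm cut}}N_I(z).
\]
Since $N_{S\setminus I}=-N_I$, the function $N$ is a norm. Its unit ball is the centered permutohedron. Every cut has $b_I\ge1/2$, so $N(z)\le2\|z\|$. For $\rho,\sigma>0$, define
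\begin{equation}\label{h}
W(z)=\max\{N(z),\sigma\},\qquad h(z)=-\frac{\rho z}{W(z)}.
\end{equation}
Given $\delta\in(0,1)$, we call a cut $I$ \emph{critical} at $z$ if $N_I(z)\ge(1-\delta)W(z)$. For small $\delta$, the vector $h$ favors every action outside a critical cut over every action inside it.

\begin{lemma}
We have $\osc h(z)\le(n-1)\rho$. If $I$ is critical at $z$, $i\in I$, and $j\notin I$, then
\[
h_j(z)-h_i(z)\ge\rho\left(1-\delta n^2/4\right).
\]
\end{lemma}

\begin{lemma}
Let $z:[t',t'']\to H$ be Lipschitz, and write $W(t)=W(z(t))$. Let $\nu\ge0$ satisfy $J=\int_{t'}^{t''}\nu\,dt\le\delta\sigma/4$. Suppose that, for almost all $t$, every cut $I$ critical at $z(t)$ satisfies $\frac{d}{dt}N_I(z(t))\le\nu(t)$. Then:

(a) $W(t)\le W(t')+J$ on $[t',t'']$.

(b) Unless some cut is critical throughout $[t',t'']$, we have $W(t'')\le\max\{\sigma,(1-\delta/2)W(t')\}$.
\end{lemma}

Appendices A-3 and A-4 contain the proofs. We now define the policy. Given $d>R$, set
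\[
\rho=\frac{d-R}{2n},\quad M_0=\exp(5d/\rho),\quad M=M_0^{2n^2}.
\]
The government pays nothing before time $T_1=1$. It then makes attempts $a=1,2,\ldots$, where attempt $a$ starts at time $T_a$. For this attempt and $l=0,1,\ldots$, put
\begin{gather*}
t_l=M^{l+1}T_a,\qquad \sigma_l=\frac{4}{a+l},\\
r_l=y^*+[1-l/a]_+(e_1-y^*).
\end{gather*}
Thus, the reference $r_l$ moves from $e_1$ to $y^*$ in $a$ steps and then stays there. An attempt follows three rules.
\begin{itemize}
\item \emph{Reset.} On $[T_a,t_1)$, pay $s=de_1$.
\item \emph{Stage $l\ge1$.} On $[t_l,t_{l+1})$, let $z=y-r_l$, use Eq.\ (\ref{h}) with $\sigma=\sigma_l$, and pay
\begin{equation}\label{rule}
s_i=[q_i-q_*]_+,\qquad q=\bar s+h(z),
\end{equation}
where $q_*=\max\{\min_jq_j,\ \max_jq_j-d\}$.
\item \emph{Restart.} As soon as $N(y-r_l)\ge4\sigma_l$ in a stage $l\ge1$, abandon the attempt. This time is $T_{a+1}$.
\end{itemize}
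The average $\bar s$ is always taken from time $0$. By the definition of $q_*$, we have $s\in[0,d]^n$. Within a stage, $s$ is a Lipschitz function of $(y,\bar s)$, and
\begin{equation}\label{sbar}
t\,\dot{\bar s}=s-\bar s.
\end{equation}
Since $T_{a+1}\ge M^2T_a$, switching times do not accumulate. Hence, the closed loop has a unique solution for all $t\ge0$.

The reason for paying $\bar s$ is Eq.\ (\ref{memory}). A population still uses two actions only if their \emph{averaged} subsidized payoffs are nearly equal. If the output has stayed in a small region for most of the past, then paying $\bar s$ makes their \emph{current} subsidized payoffs nearly equal as well. This happens in all populations at once, so the small correction $h$ decides the direction of every significant flow across a critical cut. The reset creates such a past, and the slow reference preserves it.

\section{Global convergence}

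\subsection{Exact threshold}
\begin{theorem}
Let $y^*\in\Delta$ and $R>0$. If $d>R$, then the policy of Section~3, which depends only on $y^*$, $d$, and $R$, has cap $d$ and achieves
\[
y(t)\to y^*,\qquad {\rm dist}(x(t),X_{\rm opt})\to0
\]
for every number of populations, all shares and speeds, all $R$-bounded Lipschitz payoffs $u^k(y)$, and every interior initial state. If $d\le R$, then there are an $R$-bounded game and a nonempty open set of initial states for which no subsidy with cap $d$ achieves $y(t)\to y^*$.
\end{theorem}
({\it Proof of Theorem 1})

The last statement is Proposition 2(a). Let $d>R$, and fix a game and an initial state. We show that an attempt with a sufficiently large index is never abandoned. This implies that there is a last attempt. In that attempt, $N(y-y^*)<4\sigma_l$ throughout every stage $l\ge a$. Hence $y\to y^*$, and Proposition~1 completes the proof.

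Put $\delta=2/n^2$, $\gamma=\rho/8$, $C=2(R+d)\max_k\alpha^k$, and
\[
\epsilon(t)=\Big(\max_{k,i,j}\frac{x^k_i(0)}{x^k_j(0)}\Big)\exp\big(-\gamma t\min_k\alpha^k\big).
\]
Call action $i$ \emph{active} for population $k$ at time $t$ if $\bar\pi^k_i>\max_j\bar\pi^k_j-\gamma$. By Eq.\ (\ref{memory}), an inactive action has $x^k_i\le\epsilon(t)$. Let $\bar u^k$ be the running average of $u^k(y)$. Since $\osc\bar u^k\le R$, an action that is active for some population satisfies
\begin{equation}\label{high}
\bar s_i\ge\max_j\bar s_j-R-\gamma.
\end{equation}

The definitions give $t_l\ge M^{a+l}$ and $M\ge40d/\rho$. For $l\ge1$, they also give
\begin{equation}\label{step}
\sigma_{l-1}\le2\sigma_l,\qquad N(r_l-r_{l-1})\le\sigma_l.
\end{equation}
Indeed, $N(r_l-r_{l-1})$ is at most $2/a$ for $l\le a$, and is zero for $l>a$. Take $a$ so large that, for all $k$ and all $y,y'\in\Delta$,
\begin{equation}\label{large1}
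N(y-y')\le\frac{52}{a}\ \Rightarrow\ \osc\big(u^k(y)-u^k(y')\big)\le\frac{\rho}{20},
\end{equation}
and that, for all $l\ge0$ and $t\ge M^{a+l}$,
\begin{equation}\label{large2}
4n\epsilon(t)<\sigma_l,\qquad C\int_t^\infty\epsilon(\tau)\,d\tau\le\frac{\delta\sigma_l}{4}.
\end{equation}
The latter is possible because $\epsilon$ decays exponentially and $\sigma_l=4/(a+l)$. We prove by induction on $l\ge0$ that attempt $a$ reaches time $t_{l+1}$ and that
\begin{equation}\label{ind}
\begin{split}
&N(y-r_l)<4\sigma_l\ \ {\rm on}\ [t_l,t_{l+1}],\\
&N(y(t_{l+1})-r_l)\le\sigma_l.
\end{split}
\end{equation}

First, let $l=0$. For $t\in[t_0,t_1]$, the reset occupies at least the fraction $1-1/M$ of $[0,t]$. Thus, for $j\ne1$,
\[
\bar\pi^k_1-\bar\pi^k_j\ge d-\frac{2d}{M}-R\ge2n\rho-\frac{\rho}{20}\ge\gamma.
\]
Only action $1$ is active. Therefore, $N(y-e_1)\le2n\epsilon(t)<\sigma_0$, which proves Eq.\ (\ref{ind}) for $l=0$.

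Next, let $l\ge1$ and assume Eq.\ (\ref{ind}) for $l-1$. Write $z=y-r_l$, and define $W$ and critical cuts with $\sigma=\sigma_l$. By Eq.\ (\ref{step}), $W(t_l)\le3\sigma_l$. Let $t^\dagger$ be the time at which stage $l$ ends or is abandoned, so that $N(z)\le4\sigma_l$ on $[t_l,t^\dagger]$. We proceed in four steps, with $t\in[t_l,t^\dagger)$.

\emph{Step 1: current and averaged payoffs are close.} For $\tau\in[t_{l-1},t]$, the induction hypothesis and Eq.\ (\ref{step}) give $N(y(\tau)-r_l)\le9\sigma_l$. Hence $N(y(\tau)-y(t))\le13\sigma_l\le52/a$. The times before $t_{l-1}$ form at most the fraction $1/M$ of $[0,t]$. Since $\osc$ is a seminorm, Eq.\ (\ref{large1}) yields
\begin{equation}\label{mismatch}
\osc\big(u^k(y(t))-\bar u^k(t)\big)\le\frac{\rho}{20}+\frac{2R}{M}\le\frac{\rho}{8}.
\end{equation}

\emph{Step 2: the cap does not weaken the correction.} Suppose that $i$ satisfies Eq.\ (\ref{high}). By Lemma~1,
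\[
q_i\ge\max_jq_j-R-\gamma-(n-1)\rho\ge\max_jq_j-d.
\]
Thus $s_i=q_i-q_*$, while $s_j\ge q_j-q_*$ for every $j$. If, in addition, $I$ is critical, $i\in I$, and $j\notin I$, then Lemma~1 gives
\begin{equation}\label{push}
(s_i-\bar s_i)-(s_j-\bar s_j)\le h_i-h_j\le-\frac{\rho}{2}.
\end{equation}

\emph{Step 3: the stage is not abandoned.} Let $I$ be critical, and consider a term $(k,i,j)$ of Eq.\ (\ref{flux}). If both $i$ and $j$ are active for $k$, then $\bar\pi^k_i-\bar\pi^k_j\le\gamma$. Adding Eqs.\ (\ref{mismatch}) and (\ref{push}), we obtain
\[
\pi^k_i-\pi^k_j\le\frac{\rho}{8}+\frac{\rho}{8}-\frac{\rho}{2}<0.
\]
Otherwise, $x^k_ix^k_j\le\epsilon(t)$ and $\pi^k_i-\pi^k_j\le R+d$. There are $2b_I$ pairs $(i,j)$, so $\frac{d}{dt}N_I(z)\le C\epsilon(t)$. By Eq.\ (\ref{large2}), Lemma~2 applies with $\nu=C\epsilon$ on every subinterval of $[t_l,t^\dagger]$. Part (a) gives
\[
N(z)\le3\sigma_l+\delta\sigma_l/4<4\sigma_l\quad{\rm on}\ [t_l,t^\dagger].
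\]
Hence $t^\dagger=t_{l+1}$, and the first line of Eq.\ (\ref{ind}) holds.

\emph{Step 4: the error shrinks.} Suppose that a cut $I$ is critical throughout a subinterval $[t',M_0t']$ of $[t_l,t_{l+1}]$. On this subinterval,
\[
y(I)\ge z(I)\ge(1-\delta)b_I\sigma_l\ge\sigma_l/4>n\epsilon(t).
\]
So, at each time, some action in $I$ is active for some population. Consequently, every maximizer of $\bar s_i$ over $i\in I$ satisfies Eq.\ (\ref{high}). Fix $j\notin I$ and put $D=\max_{i\in I}\bar s_i-\bar s_j$. Equations (\ref{sbar}) and (\ref{push}) give $t\dot D\le-\rho/2$ almost everywhere. Thus, $D$ falls by at least $(\rho/2)\log M_0=5d/2$. This contradicts $|D|\le d$.

The stage consists of $2n^2$ consecutive intervals of the form $[t',M_0t']$. Applying Lemma 2(b) to each of them, we get
\[
W(t_{l+1})\le\max\left\{\sigma_l,\ 3\sigma_l(1-n^{-2})^{2n^2}\right\}=\sigma_l.
\]
This is the second line of Eq.\ (\ref{ind}).\hfill$\Box$

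The target in Theorem 1 may correspond to one, many, or no equilibrium points of the uncontrolled system. Subtracting a common amount from all payments does not change Eq.\ (\ref{rep}). Therefore, the same trajectories result from taxes of at most $d$, or from the budget-balanced transfers $s_i-y^Ts$.

\subsection{Settling time}
The policy of Section 3 is very slow. If the cap also covers the sensitivity of the payoffs to the output, a simple rule is fast.

\begin{proposition}
Suppose that an $R$-bounded game satisfies $\osc(u^k(y)-u^k(y^*))\le L\|y-y^*\|$ for all $k$ and $y$, and let $d>R+L$. Then the policy $s_i=d\min\{1,\exp(t)[y^*_i-y_i]_+\}$ achieves $y(t)\to y^*$, and
\[
\int_0^\infty\|y-y^*\|\,dt\le\frac{nd+\max_{k,i}\frac{1}{\alpha^k}\log\frac{1}{x^k_i(0)}}{d-R-L}.
\]
For $u^k(y)=A^ky$, every $d>3R$ is sufficient.
\end{proposition}

The proof, which uses the Lyapunov function of \cite{mku13}, is given in Appendix A-5. We now show that, for steep payoffs and a small cap, no anonymous policy is fast.

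\begin{theorem}
For every $n\ge3$, there are a $1$-bounded game with $m\le2n^2$ populations, unit speeds, and Lipschitz constant $O(n^2)$, an interior target, and an interior initial state with the following properties. Put $T_0=72n\log(4mn)$.

(a) If a subsidy with cap $d>0$ achieves $\|y(t)-y^*\|\le1/(16n^2)$ for all $t\ge T$, then
\[
T\ge T_0\left\{\frac13\exp\left(\frac{n}{72d}\right)-1\right\}.
\]

(b) For $d>1$, population-specific subsidies with cap $d$ can achieve $y(t)=y^*$ for all $t\ge(T_0+1)/(d-1)$.
\end{theorem}
({\it Proof of Theorem 2})

We build a game in which the averaged subsidy must follow a long zigzag. Put $K=n-1$. The populations are the pairs $(i,j)$ with $1\le i\le K$ and $0\le j\le2K$. Each has share $1/m$, where $m=K(2K+1)$. For $\theta\in[0,1]$, define
\begin{gather*}
\theta_j=\frac13+\frac{j}{6K},\qquad \varphi_j(\theta)=\frac{(-1)^j}{3}(\theta-\theta_j),\\
c^{(i,j)}(\theta)=\tfrac23(e_i+e_{i+1})+\varphi_j(\theta)e_{i+1}\in[0,1]^n.
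\end{gather*}
The target, the payoffs, and the initial state are given by
\begin{gather*}
y^*=\frac{1}{2K}\sum_{i=1}^K(e_i+e_{i+1}),\\
g(y)=\min\big\{1,\big[2-8m\|y-y^*\|\big]_+\big\},\\
u^k(y)=c^k(g(y)),\qquad x^k_i(0)\propto\exp\big(T_0c^k_i(0)\big).
\end{gather*}
Let $\tilde g(t)$ and $\tilde s(t)$ be the integrals of $g(y)$ and $s$ over $[0,t]$, divided by $t+T_0$. Since $c^k$ is affine, Eq.\ (\ref{memory}) gives
\begin{equation}\label{logit}
x^k_i(t)\propto\exp\left\{(t+T_0)\left(c^k_i(\tilde g)+\tilde s_i\right)\right\}.
\end{equation}
For $0\le l<2K$, put $\mu_l=(\theta_l+\theta_{l+1})/2$. We claim that, at any time,
\begin{equation}\label{zigzag}
\tilde g=\mu_l\ \ {\rm and}\ \ g(y)>0\ \Rightarrow\ (-1)^l(\tilde s_1-\tilde s_n)\ge\frac1{72}.
\end{equation}

We have $\varphi_l(\mu_l)=(-1)^l/(36K)$, and $|\varphi_j(\mu_l)|\ge1/(36K)$ for all $j$. For $j\ne l$, the number $\varphi_j(\mu_l)$ is positive exactly when $j$ is even and $j<l$, or $j$ is odd and $j>l$. There are $K$ such indices, and the other $K$ give negative values. Define a state $\hat x$ as follows. Population $(i,l)$ is divided equally between actions $i$ and $i+1$. For $j\ne l$, population $(i,j)$ takes action $i+1$ if $\varphi_j(\mu_l)>0$, and action $i$ otherwise. The output of $\hat x$ is $y^*$.

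Put $w_i=-i\varphi_l(\mu_l)$, so that $w_1-w_n=(-1)^l/36$ and $\osc w=1/36$. Under the payoff vector $c^{(i,j)}(\mu_l)+w$, action $i+1$ earns $\varphi_j(\mu_l)-\varphi_l(\mu_l)$ more than action $i$, and all other actions earn less than action $i$. Hence, each $\hat x^k$ uses only maximizers of $c^k(\mu_l)+w$.

Suppose that $\tilde g=\mu_l$ and $\osc(\tilde s-w)>1/72$. Sorting the entries of $\tilde s-w$, we find a cut $I$ such that each entry in $I$ exceeds each entry outside $I$ by at least $1/(72n)$. By Eq.\ (\ref{logit}), every population with $\hat x^k(I)>0$ then satisfies
\[
x^k(I)\ge1-n\exp\left(-\frac{T_0}{72n}\right)=1-\frac{1}{4m}.
\]
The cut separates some $i$ from $i+1$, and the population $k=(i,l)$ has $\hat x^k(I)=1/2$. Summing over the populations gives
\[
y(I)-y^*(I)\ge\frac1{2m}-\frac1{4m}=\frac1{4m},
\]
so $g(y)=0$. Thus, the premise of Eq.\ (\ref{zigzag}) forces $\osc(\tilde s-w)\le1/72$, and the claim follows.

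Under the hypothesis of (a), $g(y(t))=1$ for $t\ge T$. Hence $\tilde g(3T+2T_0)\ge2/3$, while $\tilde g(0)=0$. So $\tilde g$ reaches $\mu_0,\ldots,\mu_{2K-1}$, in this order, before time $3T+2T_0$. When it first reaches $\mu_l$, its derivative $(g(y)-\tilde g)/(t+T_0)$ is nonnegative, and thus $g(y)>0$. By Eq.\ (\ref{zigzag}), the total variation of $\tilde s_1-\tilde s_n$ on $[0,3T+2T_0]$ is at least $(2K-1)/36\ge n/36$. The derivative of $\tilde s_1-\tilde s_n$ is at most $2d/(t+T_0)$ in absolute value. Therefore,
\[
2d\log\frac{3(T+T_0)}{T_0}\ge\frac{n}{36},
\]
which proves (a).

For (b), put $\beta^k_i=\log(y^*_i/x^k_i(0))$, and note that $\osc\beta^k\le T_0+1$. Pay population $k$ the subsidy
\[
s^k_i=1-u^k_i(y)+(d-1)\frac{\beta^k_i-\min_j\beta^k_j}{T_0+1}\in[0,d].
\]
By Eq.\ (\ref{memory}), $x^k=y^*$ for all $k$ at time $(T_0+1)/(d-1)$. Dropping the last term from then on keeps the state fixed.\hfill$\Box$

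\subsection{Payoffs that depend on the population states}
Step 1 of the proof of Theorem 1 uses the fact that a nearly constant output gives nearly constant payoffs. This fails when an agent cares about which populations take each action. We now replace $u^k(y)$ in Eq.\ (\ref{rep}) by a Lipschitz function $u^k(x)$ on $\Delta^m$, and call the game \emph{state-dependent}. Equations (\ref{flux}) and (\ref{memory}) remain valid.

\begin{theorem}
(a) If $d>(n-1)R$, then, for every $y^*\in\Delta$, a policy with cap $d$ that depends only on $y^*$ and $d$ achieves $y(t)\to y^*$ in every $R$-bounded state-dependent game, from every interior initial state.

(b) If $d<(n-1)R$ and $y^*\in{\rm int}(\Delta)$, then there are a smooth $R$-bounded state-dependent game with $n-1$ populations and a nonempty open set of initial states for which no subsidy with cap $d$ achieves $y(t)\to y^*$.
\end{theorem}
({\it Proof of Theorem 3})

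First, we prove (a). Let $z=y-y^*$ and $\rho=d/(n-1)>R$, and pay $s_i=h_i(z)-\min_jh_j(z)$. By Lemma~1, the cap is $d$. Start with $\sigma=1$, and halve $\sigma$ at each integer time at which $N(z)\le\sigma$.

Choose $\delta\in(0,1)$ with $\gamma=\rho(1-\delta n^2/4)-R>0$. If $I$ is critical, then $\pi^k_j-\pi^k_i\ge\gamma$ for all $k$, $i\in I$, and $j\notin I$. By Eq.\ (\ref{flux}), Lemma~2 applies with $\nu=0$ while $\sigma$ is constant. Moreover, while $I$ is critical, each ratio $x^k(I)/x^k(S\setminus I)$ decays at a rate of at least $\alpha^k\gamma$, whereas $y(I)\ge(1-\delta)b_I\sigma$.

Suppose that $\sigma$ is eventually constant. Then each large $t'$ has a $t''>t'$ such that no cut is critical throughout $[t',t'']$. By Lemma~2, $W$ reaches $\sigma$ in finite time and stays there. So $\sigma$ is halved again, a contradiction. Hence $\sigma\to0$. After the first halving, Lemma 2(a) gives $N(z)\le2\sigma$ at all times, and so $y\to y^*$.

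Next, we prove (b). For $n=2$, it follows from Proposition 2(a). Let $n\ge3$, $m=n-1$, and $\alpha^k=1$. We make the chain described in the Introduction recur, by means of a rotation that no subsidy can stop near the target.

Assign the mass $y^*_1$ to population $1$ and the mass $y^*_n$ to population $n-1$. For $1<i<n$, divide the mass $y^*_i$ equally between populations $i-1$ and $i$. This defines shares $v^k$ and a state $\hat x\in\bar X$ in which population $k$ uses exactly the actions $k$ and $k+1$. Choose $R'<R$ with $\kappa=(n-1)R'-d>0$. Let $U$ be the $m\times n$ matrix with rows $U^k=R'e_{k+1}^T$. Choose $\lambda\in\RR^n$ with $\lambda_{k+1}-\lambda_k=1/(v^k\hat x^k_k\hat x^k_{k+1})$. At the state $\hat x$, with payoffs $U$ and any $s\in[0,d]^n$,
\[
\lambda^T\dot y=\sum_{k=1}^{n-1}(R'+s_{k+1}-s_k)\ge\kappa.
\]
Interior states are dense in $\bar X$, because $\bar X$ is convex and contains $(y^*,\ldots,y^*)$. By continuity, there is an interior state $\tilde x\in\bar X$ such that
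\begin{equation}\label{drift}
\lambda^T\dot y\ge\kappa/2
\end{equation}
for all states near $\tilde x$, all payoffs near $U$, and all $s\in[0,d]^n$.

Let $\Xi$ be the space of $m\times n$ matrices with zero row and column sums. The orthogonal projection $\Pi$ onto $\Xi$ annihilates exactly the matrices of the form $(a_k+b_i)$. Put $\xi=\Pi(\log x^k_i)$. Whatever the subsidy, Eq.\ (\ref{rep}) gives
\begin{equation}\label{xi}
\dot\xi=\Pi u(x),
\end{equation}
where $u(x)$ is the matrix $(u^k_i(x))$. Sinkhorn's theorem \cite{sinkhorn} states that, among the positive row and column rescalings of a positive matrix, exactly one has prescribed positive row and column sums with equal totals. Applied to $(v^kx^k_i)$, it shows that $x\mapsto(\xi,y)$ is a bijection from ${\rm int}(\Delta^m)$ onto $\Xi\times{\rm int}(\Delta)$. This map is continuous, so it is a homeomorphism by invariance of domain.

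We have $\Pi U\ne0$, since $U^1-U^2$ is not a constant row. Also, $\dim\Xi=(n-2)(n-1)\ge2$. Choose a nonzero $V\in\Xi$ orthogonal to $\Pi U$, and $\beta>1$, such that $\beta(R'+\osc V^k)\le R$ for all $k$. Define coordinates $\zeta=(\zeta_1,\zeta_2)$ and $\eta$ by
\[
\xi(x)-\xi(\tilde x)=\zeta_1\Pi U+(\zeta_2-1)V+\eta,\qquad \eta\perp\Pi U,\ V.
\]
The set $\Gamma=\{x\mid y=y^*,\ |\zeta|=1,\ \eta=0\}$, where $|\cdot|$ is the Euclidean norm, is a compact curve through $\tilde x$ in ${\rm int}(\Delta^m)$. Take a smooth $\chi:\Delta^m\to[0,1]$ that equals $1$ near $\Gamma$ and has compact support in $\{x\in{\rm int}(\Delta^m)\mid|\zeta|<\beta\}$. Define
\[
u(x)=\chi(x)(\zeta_2U-\zeta_1V),
\]
extended by zero. This game is smooth and $R$-bounded, and $u(\tilde x)=U$. Equation (\ref{xi}) becomes
\[
\dot\zeta_1=\chi\zeta_2,\qquad\dot\zeta_2=-\chi\zeta_1,\qquad\dot\eta=0.
\]
Thus, $|\zeta|$ and $\eta$ are conserved under every subsidy.

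Let $x(0)$ be sufficiently close to $\tilde x$, and suppose that $y\to y^*$. Then $x(t)$ eventually stays so close to $\Gamma$ that $\chi=1$, and $\zeta$ rotates with period $2\pi$. In each late period, $\zeta$ is near $(0,1)$ during an interval of a fixed positive length, on which Eq.\ (\ref{drift}) holds. So $\lambda^Ty$ increases by at least a fixed positive amount on each of these intervals. This contradicts the convergence of $y$.\hfill$\Box$

\subsection{Example}
We apply Theorem 1 to the game used in \cite{mku13}. It has $(v^1,v^2,v^3)=(0.2,0.3,0.5)$ and
\[
A^1=\begin{bmatrix}2&1\\3&4\end{bmatrix},\quad
A^2=\begin{bmatrix}3&1\\2&4\end{bmatrix},\quad
A^3=\begin{bmatrix}3&4\\1&2\end{bmatrix},
\]
so it is $3$-bounded. Let $y^*=(0.6,0.4)^T$. At this output, the advantage of action $1$ over action $2$ is $-1.8$, $-0.6$, and $2$ in the three populations. No population is indifferent, and no set of populations has total share $0.6$. Hence, no equilibrium point of the uncontrolled system has output $y^*$, and the theorem of \cite{mku13} does not apply.

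The set $X_{\rm opt}$ consists of the single state $(x^1_1,x^2_1,x^3_1)=(0,1/3,1)$. By Theorem~1, a government that knows only $R=3$ drives every interior trajectory to this state with any cap $d>3$. By Proposition~1, $\bar s_1-\bar s_2\to0.6$, the amount that makes population $2$ indifferent.

\section{Conclusion}
We determined the worst-case cap that an anonymous government needs in order to make the output of heterogeneous replicator dynamics converge to a target. The threshold is $R$ when payoffs depend on the output. For interior targets, it is $(n-1)R$ when they may depend on the population states. In the former case, some nonlinear games force a settling time exponential in $nR/d$.

The following questions remain open:
\begin{itemize}
\item whether matrix games can be steered quickly, and without a reset, when $R<d\le3R$;
\item whether caps close to $R$ also permit Lyapunov stability of $X_{\rm opt}$;
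\item what happens in Theorem 3 when $d=(n-1)R$, or when the payoffs are linear in $x$; and
\item how the thresholds change when the output is sampled or noisy, since our policies observe it exactly and continuously.
\end{itemize}

\section*{Appendix A-1 : Proof of Proposition 1}
Since $y\to y^*$, the running average of $u^k(y)$ tends to $u^k(y^*)$. Along a sequence of times that defines the limit point, $\bar\pi^k\to u^k(y^*)+\hat s$. If $i$ does not maximize this vector, then Eq.\ (\ref{memory}) gives $\hat x^k_i=0$. Hence, for every $x\in\bar X$,
\[
\sum_{k\in P}v^k(\hat x^k-x^k)^T\big(u^k(y^*)+\hat s\big)\ge0.
\]
Both states have output $y^*$, so the terms with $\hat s$ cancel. Thus $\hat x\in X_{\rm opt}$, and compactness gives convergence to $X_{\rm opt}$. Finally, the total payoff on $\bar X$ is at most $\sum_kv^k\max_iu^k_i(y^*)$, with equality exactly at the Nash equilibria.\hfill$\Box$

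\section*{Appendix A-2 : Proof of Proposition 2}
(a) We have $\pi^k_j\ge R\ge d\ge\pi^k_i$ for all $k$ and $i\ne j$. So $y_j$ never decreases.

(b) By Proposition 1, every limit point $\hat s$ of $\bar s$ satisfies $\hat s_i\ge R$ for all $i\ne j$ with $y^*_i>0$. The running average of $y^Ts$ differs from $(y^*)^T\bar s$ by a term that tends to zero. Its lower limit is therefore at least $(1-y^*_j)R\ge(1-1/n)R$.\hfill$\Box$

\section*{Appendix A-3 : Proof of Lemma 1}
Write $W=W(z)$. We have $z(I')\le b_{I'}W$ for all $I'\subset S$, including $\emptyset$ and $S$. The choices $I'=\{i\}$ and $I'=S\setminus\{i\}$ give $|z_i|\le(n-1)W/2$. This proves the first statement. For the second, note that $2b_I-b_{I\setminus\{i\}}-b_{I\cup\{j\}}=1$ and $2b_I\le n^2/4$. Therefore,
\begin{align*}
z_i-z_j&=2z(I)-z(I\setminus\{i\})-z(I\cup\{j\})\\
&\ge(1-2\delta b_I)W\ \ge\ (1-\delta n^2/4)W.
\end{align*}
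Multiplying by $\rho/W$ completes the proof.\hfill$\Box$

\section*{Appendix A-4 : Proof of Lemma 2}
(a) The function $W$ is the maximum of the constant $\sigma$ and the finitely many Lipschitz functions $N_I(z)$. Almost everywhere, its derivative equals that of a function attaining the maximum. A cut attaining the maximum is critical. Hence $\dot W\le\nu$ almost everywhere.

(b) Suppose that $W(t'')>\max\{\sigma,(1-\delta/2)W(t')\}$. Choose $I$ with $N_I(z(t''))=W(t'')$, and put $\theta=(1-\delta)W(t')+J$. By (a), $I$ is critical whenever $N_I(z)\ge\theta$. Since $2J\le\delta W(t')/2$, we have $\theta+J<N_I(z(t''))$. If $N_I(z)\le\theta$ held at some time, then integration from the last such time would give $N_I(z(t''))\le\theta+J$, a contradiction. Thus, $I$ is critical throughout $[t',t'']$.\hfill$\Box$

\section*{Appendix A-5 : Proof of Proposition 3}
Take $x^*\in X_{\rm opt}$, put $E=\|y-y^*\|$, and let
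\[
V=\sum_{k\in P}\frac{v^k}{\alpha^k}\sum_{i:\,x^{k*}_i>0}x^{k*}_i\log\frac{x^{k*}_i}{x^k_i}\ \ge0.
\]
Then $\dot V=\sum_kv^k(x^k-x^{k*})^T\pi^k$. We split $\pi^k$ into $u^k(y^*)$, $u^k(y)-u^k(y^*)$, and $s$. Changing the actions of a mass $E$ of agents turns $x$ into a state in $\bar X$. By the optimality of $x^*$, the first part thus contributes at most $RE$. The second part contributes at most $LE$. The third contributes $(y-y^*)^Ts\le-dE+nd\exp(-t)$, because $c\min\{1,c\exp(t)\}\ge c-\exp(-t)$ for $c\ge0$. Hence,
\[
\dot V\le-(d-R-L)E+nd\exp(-t).
\]
Integration gives the stated bound. The function $E$ is integrable and Lipschitz in $t$, so it tends to zero. For matrix games, write $y-y^*=E(p-p')$ with $p,p'\in\Delta$. Then $\osc(A^k(y-y^*))\le2RE$, so we may take $L=2R$.\hfill$\Box$

\end{document}
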